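# Exponentially Sharp Bounds on Arimoto's Conditional Rényi Entropy Given Intervals of Other Orders on Countable Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is known about Arimoto's conditional Rényi entropy of order $\beta$ when whole intervals of other orders are given exactly. For finite alphabets, and for the unconditional entropy, analytic continuation leaves no freedom. We show that this fails for a countable alphabet with arbitrary side information. Fix $\alpha\in(0,1)$ and a positive upper bound on the entropy of order $\alpha$. Every closed subset of $[\alpha,\infty]$ is then the exact set of orders in this range at which some two joint distributions have equal entropies. If all orders in $[\alpha,\infty]$ at distance at least $\delta$ from $\beta\in(\alpha,\infty)$ are given, the worst-case uncertainty at $\beta$ is $\exp(-(c+o(1))(\beta/\alpha-1)/\delta)$ as $\delta\to0$, with $c=\Gamma(1/4)^2/\Gamma(3/4)^2$. If only those on one side of $\beta$ are given, then $c=2\pi$. On an alphabet of size $n$, recovering the conditional Shannon entropy from all orders at least $\gamma>1$ takes, in the worst case, a number of digits lying between two positive powers of $n$.

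## I. Introduction

The Rényi entropy [1] and Arimoto's conditional version of it [2] are one-parameter extensions of Shannon's information measures. Let $X$ be a random variable on a countable alphabet, and let $Y$ be an arbitrary random variable. Write $\|P\|_r=(\sum_xP(x)^r)^{1/r}$ and $\|P\|_\infty=\max_xP(x)$. The conditional Rényi entropy of order $r$ is defined by
$$
N_r(X\mid Y):=\mathbb E\big[\|P_{X|Y}(\cdot\mid Y)\|_r\big],\qquad H_r(X\mid Y):=\frac r{1-r}\ln N_r(X\mid Y),
$$
with limits taken at $r=0,1,\infty$. Thus $H_1$ is the conditional Shannon entropy, and $1-e^{-H_\infty}$ is the minimum probability of error $P_{\mathrm e}(X\mid Y)$. A constant $Y$ gives the unconditional entropy $H_r(P_X)$. The entropy is nonnegative and nonincreasing in $r$ [3]. We abbreviate these quantities to $N_r,H_r$, and write $\tilde N_r,\tilde H_r$ for those of a second pair $(\tilde X,\tilde Y)$.

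Much is known about what one order says about another. Fano's inequality and its reverse [4] relate the orders $1$ and $\infty$. Sason and Verdú [5] replaced the order $1$ by a general one. Sakai and Iwata [6] obtained sharp bounds between two finite orders, by studying the $\ell_r$-norms of two families of distributions. Harremoës [7] studied the joint range of several unconditional entropies. Nakiboğlu [8] analyzed the first two derivatives in the order of the mean measure underlying Sibson's information, for finitely supported priors.

As more orders are fixed, bounds of the kind in [6] become tighter. Do they eventually close? Without conditioning they do, because $\sum_xP(x)^r$ is analytic in the interior of its range of convergence. The same holds for Hayashi's conditional entropy [9], which averages this sum. Arimoto's definition takes the $r$-th root before averaging, and we show that this changes the answer. To our knowledge, the question has not been considered before.

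Throughout, $\alpha\in(0,1)$ is fixed and
$$
\kappa^*(r):=\pi\,(r/\alpha-1).
$$
The results are as follows.

- Section IV treats countable alphabets under a bound on $H_\alpha$.
  - Theorem 1 bounds the $k$-th derivative of $N_r$, for $r>\alpha$, by $CN_\alpha\,k!^2/\kappa^k$ for any $\kappa<\kappa^*(r)$.
  - Theorem 2 is a converse. Every sufficiently small function that vanishes at $1$, is constant outside $[0,R]$, and obeys such bounds with $\kappa>\kappa^*(R)$ equals some difference $N_r-\tilde N_r$ on $[\alpha,\infty]$.
  - Theorem 3 shows that two pairs can agree on precisely any prescribed closed subset of $[\alpha,\infty]$.
  - Theorem 4 gives the exact exponents of the uncertainty left at $\beta$ as the known orders approach $\beta$.
- Section V gives consequences for the Shannon entropy and the probability of error. Theorem 5 bounds the precision needed on finite alphabets; its two exponents do not coincide.

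The side information in our countable-alphabet constructions need not be discrete. The underlying mechanism is that of Griffiths singularities in disordered systems [10], [11]: rare large systems have complex zeros close to the real axis. The main work is to show that, for $N_r$, these singularities can be combined to produce a prescribed function exactly.

## II. Gevrey Norms, the Distributions $\boldsymbol v_n(\cdot)$, and Their Properties

The letters $C$ and $c$ denote positive constants that may change from line to line. For a smooth function $f$ on an interval $I$ and $\kappa>0$, define the Gevrey norm
$$
[f]_{\kappa,I}:=\sup_{k\ge0,\ r\in I}\frac{\kappa^k|f^{(k)}(r)|}{k!^2}.
$$
We omit $I$ if $I=\mathbb R$. A *cutoff* is a compactly supported $\chi:\mathbb R\to[0,1]$ with $[\chi]_\kappa<\infty$ for all $\kappa$. There are cutoffs equal to $1$ on any given compact interval and supported in any given neighborhood of it; one can even have $|\chi^{(k)}|\le C^{k+1}k!^{3/2}$ [12, Sections 1.3–1.4]. The following facts are standard.

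**Lemma 1.**

(i) $[fg]_{\kappa,I}\le3[f]_{\kappa,I}[g]_{\kappa,I}$, and entire functions have finite norms on bounded intervals.

(ii) If $f$ is supported in $[R_0,R]$ and $0<A<2\sqrt\kappa$, then for $\operatorname{Re}\zeta\ge0$,
$$
\Big|\int f(r)e^{\zeta r}dr\Big|\le C(R-R_0)[f]_\kappa\,e^{R\operatorname{Re}\zeta-A\sqrt{|\zeta|}}.
$$

(iii) If the Fourier transform of $f$ is bounded in modulus by $Me^{-A\sqrt{|\xi|}}$ and $A>2\sqrt\kappa$, then $[f]_\kappa\le CM$.

The constants depend only on $A$ and $\kappa$.

*Proof of Lemma 1.* Part (i) follows from Leibniz's rule, the bound $\sum_j\binom kj^{-1}\le3$, and Cauchy's estimates. For $t\ge0$ and $0<\vartheta<1$, the exponential series gives
$$
(1-\vartheta)e^{\vartheta t}\le\sup_kt^k/k!\le e^t .
$$
For (ii), integrate by parts $k$ times and use the left inequality with $t=\sqrt{\kappa|\zeta|}$. For (iii), differentiate the inversion formula and use the right inequality. ∎

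As in [6], let $\boldsymbol v_n(p)=(p,\frac{1-p}{n-1},\dots,\frac{1-p}{n-1})$. We always write $u=1/r$ and $U=1/\alpha$. For $b>0$ and $\lambda\ge0$, put
$$
B_{b,\lambda}(r):=(1+be^{-\lambda r})^{u}.
$$
If $b=m\in\mathbb N$, this is the $\ell_r$-norm of the vector $(1,e^{-\lambda},\dots,e^{-\lambda})$ of length $m+1$, which is a multiple of some $\boldsymbol v_{m+1}(p)$.

We study mixtures of these norms by duality. A functional $\nu(f)=\sum_ic_if(r_i)$, with finitely many real $c_i$ and $r_i\in(\alpha,\infty)$, is *admissible* if
$$
|\nu(B_{m,\lambda}-1)|\le B_{m,\lambda}(\alpha)\qquad\text{for all }m\in\mathbb N,\ \lambda\ge0 .
$$

**Lemma 2.** There are $\lambda_0,C_0>0$, depending only on $\alpha$, such that every admissible $\nu$ satisfies
$$
|\nu(u^je^{-\lambda r})|\le C_0U^je^{-\alpha\lambda}\qquad(j\ge1,\ \lambda\ge\lambda_0).
$$

*Proof of Lemma 2.* Choose $y_0\in(0,1)$ with $(1-y)^{-U}-1-Uy\le Uy/2$ on $[0,y_0]$, and define $\lambda_0$ by $e^{-\alpha\lambda_0}=y_0/2$. The number
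$$
S:=\sup_{\lambda\ge\lambda_0}e^{\alpha\lambda}|\nu(ue^{-\lambda r})|
$$
is finite. Since $ue^{-\lambda r}=\int_\lambda^\infty e^{-tr}dt$, induction gives $|\nu(u^je^{-\lambda r})|\le SU^{j-1}e^{-\alpha\lambda}$. It remains to bound $S$.

Given $\lambda\ge\lambda_0$, choose $m\in\mathbb N$ with $y:=me^{-\alpha\lambda}\in[y_0/2,y_0]$. Expand $B_{m,\lambda}-1=\sum_{i\ge1}\binom uim^ie^{-i\lambda r}$. The polynomial $\binom ui$ has no constant term, and its coefficients are dominated by those of $\binom{u+i-1}i$. Hence
$$
m|\nu(ue^{-\lambda r})|\le2^U+\frac SU\sum_{i\ge2}\binom{U+i-1}iy^i\le2^U+\frac{Sy}2 .
$$
Dividing by $y$ gives $S\le2^{U+1}/y_0+S/2$. ∎

The next lemma passes from real to complex exponentials. It is the key to Theorem 2.

**Lemma 3.** Let $\sigma>U$ and $k=\lceil\sigma\rceil+1$. There are $x_0,C>0$, depending only on $\alpha$ and $\sigma$, with the following property. If $\nu_j(f):=\nu((u/U)^jf)$ is admissible for every integer $j\ge0$, then
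$$
\big|\nu(u^ke^{-(x+\mathrm i\xi)r})\big|\le C(1+|\xi|)^C\exp\Big(-\alpha x+\frac{\pi\sigma|\xi|}x\Big)\qquad(x\ge x_0,\ \xi\in\mathbb R).
$$

The proof is given in the Appendix.

## III. Bounds on the Unconditional $\ell_r$-Norm of Complex Order

For a single distribution, the obstacle to continuing $\|P\|_r$ is a zero of $\sum_xP(x)^r$. The following lemma keeps these zeros away from the real axis.

**Lemma 4.** For $\eta\in(0,\pi)$ and $\theta_0\in(0,1)$, there is $C\ge1$ with the following property. Let $\beta>0$, $\theta\in[\theta_0,1)$ and $\|P\|_{(1-\theta)\beta}<\infty$. Put $Q=P^\beta/\|P\|_\beta^\beta$ and $L=H_{1-\theta}(Q)$. Then $r\mapsto\|P\|_r$ extends holomorphically to the disc
$$
|r-\beta|<\frac{\eta\beta}{L+C},
$$
where its modulus is at most $C^{1/\beta}\|P\|_\beta$.

*Proof of Lemma 4.* Let $Z=-\ln Q(X)$ with $X\sim Q$. Then $Z\ge0$ and $\mathbb E[e^{\theta Z}]=e^{\theta L}$. For $r=\beta(1+w)$,
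$$
\|P\|_r=\|P\|_\beta\,\mathbb E[e^{-wZ}]^{1/r}.
$$
Let $\Lambda=L+t$ with $t\ge2\pi/\theta_0$, and let $|w|<\eta/\Lambda$, so that $|w|\le\theta/2$. Consider $e^{-w(Z-\Lambda/2)}$.

On the event $Z\le\Lambda$, the exponent has modulus at most $\eta/2$. The real part of the exponential is therefore at least $c:=e^{-\eta/2}\cos(\eta/2)>0$. The event $Z>\Lambda$ has probability at most $e^{-\theta t}$. On it, the exponential has modulus at most $e^{\eta/2+\theta(Z-\Lambda)}$, whose mean is $e^{\eta/2-\theta t}$.

So if $t$ is large in terms of $\eta$ and $\theta_0$, then $e^{w\Lambda/2}\mathbb E[e^{-wZ}]$ has real part at least $c/2$ and modulus at most $2e^{\eta/2}$. Thus $\mathbb E[e^{-wZ}]$ has a holomorphic logarithm that is real for real $w$ and bounded by a constant. Finally, $|1/r|\le2/\beta$. ∎

## IV. Bounds on Arimoto's Conditional Rényi Entropy

### A. Bounds on Derivatives in the Order

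**Theorem 1.** Let $I\subset(\alpha,\infty)$ be a compact interval and $0<\kappa<\min_I\kappa^*$. If $H_\alpha<\infty$, then $r\mapsto N_r$ is smooth on $(\alpha,\infty)$ and
$$
[N]_{\kappa,I}\le CN_\alpha ,
$$
where $C$ depends only on $\alpha,\kappa,I$.

*Proof of Theorem 1.* Choose $\eta<\pi$ with $\kappa\le\eta(\beta/\alpha-1)$ for all $\beta\in I$. Apply Lemma 4 with $\theta=1-\alpha/\beta$. Then $\|P\|_\beta=\|P\|_\alpha e^{-dL}$, where $d=1/\alpha-1/\beta$. Cauchy's estimates and the inequality $t^ke^{-dt}\le k!/d^k$ give
$$
\Big|\partial_r^k\|P\|_r\Big|_{r=\beta}\le C\,k!\,\|P\|_\alpha e^{-dL}\Big(\frac{L+C}{\eta\beta}\Big)^k\le C\|P\|_\alpha\frac{k!^2}{(\eta\beta d)^k}.
$$
Here $\beta d=\beta/\alpha-1$. Take $P=P_{X|Y}(\cdot\mid Y)$ and differentiate under the expectation. ∎

In particular, $H_1=-\partial_rN_r|_{r=1}$. Suppose that $H_\alpha,\tilde H_\alpha\le h$, and let $g(r)=N_r-\tilde N_r$. All entropies of order at least $\alpha$ lie in $[0,h]$, so
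$$
H_1-\tilde H_1=-g'(1),\qquad c|g(\beta)|\le|H_\beta-\tilde H_\beta|\le C|g(\beta)|\quad(\beta\in[\alpha,\infty],\ \beta\ne1),\tag{1}
$$
with constants depending only on $\beta$ and $h$.

### B. Pairs Constructed from the Distributions $\boldsymbol v_n(\cdot)$

**Theorem 2.** Let $R>\alpha$ and $\kappa>\kappa^*(R)$. There is a constant $C_1$ with the following property. Let $g:\mathbb R\to\mathbb R$ equal a single constant outside $[0,R]$, with $g(1)=0$ and $C_1[g]_\kappa\le1$. Then there are two pairs such that
$$
N_r-\tilde N_r=g(r)\quad\text{for all }r\in[\alpha,\infty],\qquad N_\alpha,\tilde N_\alpha\le1+C_1[g]_\kappa .
$$

*Proof of Theorem 2.* Put $g_0=g-g(\infty)$. On $\Omega=\mathbb N\times[0,\infty)$, define
$$
\phi_r(\omega):=\frac{B_\omega(r)-1}{B_\omega(\alpha)}\in[0,1]\qquad(r\ge\alpha).
$$

*Step 1: for $r\in(\alpha,\infty)$, the continuous function $\phi_r$ vanishes at infinity.* For fixed $m$, it tends to $0$ as $\lambda\to\infty$. Put $y=me^{-\alpha\lambda}$ and $z=me^{-\lambda r}=y^{rU}m^{1-rU}$. The numerator $(1+z)^u-1$ is at most $z^u$ if $r\ge1$, and at most $C(z+z^u)$ if $r<1$. The denominator is $(1+y)^U$. Hence $\phi_r\le C(m^{u-U}+m^{1-rU})$, which tends to $0$ as $m\to\infty$.

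*Step 2: a dual estimate.* Let $\nu$ be a finite real combination of evaluations in $(\alpha,\infty)$ such that $|\nu(\phi_r(\omega)\phi_r(\omega'))|\le1$ for all $\omega,\omega'\in\Omega$. We claim that
$$
|\nu(g_0)|\le C[g]_\kappa .\tag{2}
$$
For each $\omega'$, the functional $f\mapsto\nu(f\,\phi_r(\omega'))$ is admissible. Lemma 2 gives $|\nu(u^{j+1}e^{-\lambda_0r}\phi_r(\omega'))|\le C_0U^{j+1}$ for $j\ge0$. This says that
$$
\nu^\circ(f):=\frac{\nu(ue^{-\lambda_0r}f)}{C_0U}
$$
satisfies the hypothesis of Lemma 3.

Choose $\sigma>U$ and $A$ with $2\sqrt{\pi\sigma(R-\alpha)}<A<2\sqrt\kappa$, and take $k,x_0$ from Lemma 3. Let $f(r)=r^{k+1}e^{\lambda_0r}g_0(r)$ and $F(\zeta)=\int f(r)e^{\zeta r}dr$. By Lemma 1,
$$
|F(x+\mathrm i\xi)|\le C[g]_\kappa e^{Rx-A\sqrt{|\xi|}}\qquad(x\ge0).
$$
For $r\ge\alpha$, this decay allows us to move the contour in $f(r)=\frac1{2\pi\mathrm i}\int F(\zeta)e^{-\zeta r}d\zeta$ from the imaginary axis to the curve
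$$
\zeta=x+\mathrm i\xi,\qquad x=x_0+\sqrt{\pi\sigma|\xi|/(R-\alpha)}.
$$
Since $\nu(g_0)=C_0U\nu^\circ(u^kf)$, Lemma 3 yields
$$
|\nu(g_0)|\le C[g]_\kappa\int(1+|\xi|)^C\exp\Big(\big(2\sqrt{\pi\sigma(R-\alpha)}-A\big)\sqrt{|\xi|}\Big)|d\zeta| .
$$
The integral converges, which proves (2).

*Step 3: the two pairs.* By (2), the assignment $\phi_r\otimes\phi_r\mapsto g_0(r)$ defines a bounded linear functional on a subspace of the continuous functions on $\Omega^2$ vanishing at infinity. The Hahn–Banach and Riesz theorems give a signed measure $\mu$, of total variation at most $C[g]_\kappa$, such that
$$
g(r)=g(\infty)+\int\frac{(B_\omega(r)-1)(B_{\omega'}(r)-1)}{B_\omega(\alpha)B_{\omega'}(\alpha)}\,d\mu(\omega,\omega')\qquad(\alpha<r<\infty).
$$
By dominated convergence, this also holds at $r=\alpha$ and $r=\infty$.

Multiply out the numerator. Each of $B_\omega B_{\omega'}$, $B_\omega$, $B_{\omega'}$ and $1$ is the $\ell_r$-norm of a finite positive vector, the first being a tensor product. So there are such vectors $\boldsymbol x_t$ and a signed measure $\varrho=\varrho_+-\varrho_-$ with
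$$
g(r)=\int\|\boldsymbol x_t\|_r\,d\varrho(t),\qquad\int\|\boldsymbol x_t\|_\alpha\,d|\varrho|(t)\le C_1[g]_\kappa\le1 .
$$
Because $g(1)=0$, the measures $\|\boldsymbol x_t\|_1d\varrho_\pm$ have the same mass $w\le1$. Let the law of $Y$ be $\|\boldsymbol x_t\|_1d\varrho_+$ together with one extra atom of mass $1-w$. Given $Y=t$, let $X\sim\boldsymbol x_t/\|\boldsymbol x_t\|_1$, and on the extra atom let $X$ be constant. Then $N_r=1-w+\int\|\boldsymbol x_t\|_rd\varrho_+$. Define $(\tilde X,\tilde Y)$ from $\varrho_-$ in the same way. ∎

If $H_\alpha$ and $\tilde H_\alpha$ are finite, the set of orders in $[\alpha,\infty]$ at which the two pairs agree is closed, by continuity. There is no other restriction on it.

**Theorem 3.** For every closed set $K\subset[\alpha,\infty]$ and every $h>0$, there are two pairs with $H_\alpha,\tilde H_\alpha\le h$ such that
$$
\{r\in[\alpha,\infty]:H_r=\tilde H_r\}=K .
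$$

*Proof of Theorem 3.* We may assume $K\ne[\alpha,\infty]$. Choose cutoffs $\chi_1,\chi_2,\dots$ supported in $(0,\infty)\setminus K$ whose positivity sets cover $[\alpha,\infty)\setminus K$. Put $g_i(r)=(r-1)\chi_i(r)$. If $\infty\notin K$, also include $g_0=1-\chi_0$, where $\chi_0$ is a cutoff supported in $(0,\infty)$ and equal to $1$ on $K\cup[\alpha,2]$.

By Theorem 2, a small positive multiple of each $g_i$ is realized by two pairs whose entropies of order $\alpha$ are at most $h$. Mix these pairs with positive weights, making $i$ part of the side information. The bound $h$ is preserved, and for some $c_i>0$,
$$
N_r-\tilde N_r=\sum_ic_ig_i(r),\qquad H_1-\tilde H_1=-\sum_{i\ge1}c_i\chi_i(1).
$$
For $r\ge\alpha$, every nonzero $g_i(r)$ has the sign of $r-1$. Hence there is no cancellation. ∎

### C. Exact Exponents of the Remaining Uncertainty

Fix $h>0$ and $\beta\in(\alpha,\infty)$. For a set $K$ of orders, define
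$$
\Delta(K):=\sup\big\{|H_\beta-\tilde H_\beta|:\ H_\alpha,\tilde H_\alpha\le h,\ \ H_r=\tilde H_r\text{ for all }r\in K\big\}.
$$
This is the largest possible distance between the sharp upper and lower bounds on $H_\beta$, given $H_\alpha\le h$ and the entropies of all orders in $K$. Let $K_\delta^-=[\alpha,\beta-\delta]$ and $K_\delta^+=[\beta+\delta,\infty]$.

Theorems 1 and 2 turn the evaluation of $\Delta$ into an extremal problem for Fourier transforms, to which classical methods apply. For the two-sided problem we need a potential, built by superposition in the manner of Buyarov and Rakhmanov [13]. Put
$$
W_b(\zeta):=\operatorname{Re}\sqrt{b^2-\zeta^2}\ge0,\qquad V(\zeta):=-1+\int_1^\infty\big(W_b(\zeta)-b\big)\frac{db}{2b^{3/2}},\qquad c_0:=\frac{2\sqrt\pi\,\Gamma(3/4)}{\Gamma(1/4)}.
$$

**Lemma 5.** The function $V$ is continuous on $\mathbb C$ and harmonic off the real rays $|t|\ge1$. It satisfies $V(\zeta)\ge|\operatorname{Im}\zeta|-C(1+\sqrt{|\zeta|})$. For real $t$, we have $V(t)\le-\max\{1,c_0\sqrt{|t|}\}$, and $V(t)=-c_0\sqrt{|t|}$ if $|t|\ge1$.

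*Proof of Lemma 5.* We have $|W_b(\zeta)-b|\le|\zeta|$ and $W_b(\zeta)\ge|\operatorname{Im}\zeta|$. The first bound gives locally uniform convergence, hence continuity and harmonicity. Together they give $W_b-b-|\operatorname{Im}\zeta|\ge-\min\{b,2|\zeta|\}$. Since the weight has mass $1$, integration yields the lower bound.

For real $t$ we have $W_b(t)\le b$, so $V(t)\le-1$. Moreover,
$$
V(t)=\int_0^\infty\big(W_b(t)-b\big)\frac{db}{2b^{3/2}}-\int_0^1W_b(t)\frac{db}{2b^{3/2}} .
$$
The last integral is nonnegative and vanishes if $|t|\ge1$. By scaling, the first equals $-c\sqrt{|t|}$. Integration by parts and the substitution $v=b^{-2}$ give
$$
c=2-\frac12\int_0^1\big((1-v)^{-1/2}-1\big)v^{-5/4}dv=-\frac{\Gamma(-1/4)\Gamma(1/2)}{2\Gamma(1/4)}=c_0 .\qquad∎
$$

**Theorem 4.** For every $\alpha\in(0,1)$, $\beta\in(\alpha,\infty)$ and $h>0$,
$$
\lim_{\delta\downarrow0}\delta\ln\Delta(K_\delta^-)=\lim_{\delta\downarrow0}\delta\ln\Delta(K_\delta^+)=-2\pi\Big(\frac\beta\alpha-1\Big),
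$$
$$
\lim_{\delta\downarrow0}\delta\ln\Delta(K_\delta^-\cup K_\delta^+)=-\frac{\Gamma(1/4)^2}{\Gamma(3/4)^2}\Big(\frac\beta\alpha-1\Big).
$$

The last ratio of Gamma values is $8.75\ldots$.

*Proof of Theorem 4.* Let $A^*=2\sqrt{\kappa^*(\beta)}$. The asserted limits are $-(A^*)^2/2$ and $-(A^*)^2/c_0^2$. We prove upper bounds for every $A\in(0,A^*)$ and lower bounds for every $A>A^*$. In both cases put
$$
T=\frac{A^2}{c_0^2\delta},\qquad a=\frac T\delta,\qquad\text{so that}\quad\frac{Tc_0}{\sqrt a}=A .
$$
We take $\delta$ small enough that $T,a\ge1$. Constants do not depend on $\delta$.

*Upper bounds.* Choose $\kappa$ with $A<2\sqrt\kappa<A^*$. Multiply $N_r-\tilde N_r$ by a fixed cutoff that equals $1$ near $\beta$ and has sufficiently small support, and translate $\beta$ to $0$. By Theorem 1 and (1), the resulting function $f$ satisfies
$$
[f]_\kappa\le C,\qquad|H_\beta-\tilde H_\beta|\le C\big(|f(0)|+|f'(0)|\big).
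$$

In the one-sided case we may assume, after a reflection, that $f(x)=0$ for $x\le-\delta$. Then $F(\zeta)=\int f(x)e^{-\zeta(x+\delta)}dx$ is bounded for $\operatorname{Re}\zeta\ge0$. By Lemma 1(ii), applied with a slightly larger $A$, the function $(1+\zeta)^3e^{A\sqrt{2\zeta}}F(\zeta)$ is bounded by $C$ on the imaginary axis. The Phragmén–Lindelöf principle extends this bound to the half-plane. Inversion along $\operatorname{Re}\zeta=p:=A^2/(2\delta^2)$ gives
$$
|f(0)|+|f'(0)|\le Ce^{p\delta-A\sqrt{2p}}=Ce^{-A^2/(2\delta)} .
$$

In the two-sided case, $f$ is supported in $[-\delta,\delta]$. Its Fourier transform $\hat f$ is entire, is $O(e^{\delta|\operatorname{Im}\zeta|})$, and satisfies $|\hat f(\xi)|\le Me^{-A\sqrt{|\xi|}}$ on $\mathbb R$, with $M$ independent of $\delta$ and of the pairs. Consider the upper semicontinuous function
$$
d(\zeta):=\ln|\hat f(\zeta)|-TV(\zeta/a).
$$
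By Lemma 5, it is subharmonic off the rays $|t|\ge a$, at most $\ln M$ on them, and bounded above by $O(1+\sqrt{|\zeta|})$. The Phragmén–Lindelöf principle in the upper and lower half-planes gives $\sup_{\mathbb C}d=\sup_{\mathbb R}d$. If this supremum exceeded $\ln M$, it would be attained in $(-a,a)$. Then $d$ would be constant off the rays, contradicting upper semicontinuity on them. Hence $d\le\ln M$, and
$$
|f(0)|+|f'(0)|\le M\int(1+|\xi|)e^{TV(\xi/a)}d\xi\le Ma^2e^{-T}\int(1+|t|)e^{V(t)+1}dt\le Ca^2e^{-T}.
$$

*Lower bounds.* Choose $\kappa$ and $R>\beta$ with $\kappa^*(R)<\kappa<A^2/4$. Suppose that $\psi_\delta$ is real, that $[\psi_\delta]_\kappa\le C$, and that $\psi_\delta(r-\beta)$ vanishes on the given set of orders. Let $\chi$ be a cutoff supported in $(0,R)$ and equal to $1$ near $\beta$. Apply Theorem 2 to
$$
g(r)=c\,(r-1)\chi(r)\psi_\delta(r-\beta),
$$
with $c$ fixed and small enough that $H_\alpha,\tilde H_\alpha\le h$. By (1), we get $\Delta\ge c|\psi_\delta(0)|$, whether or not $\beta=1$. It remains to construct $\psi_\delta$.

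In the one-sided case, use the Lévy density
$$
\ell(x)=\frac A{\sqrt{2\pi}}x^{-3/2}e^{-A^2/(2x)}\,\mathbf 1_{x>0},
$$
whose Fourier transform has modulus $e^{-A\sqrt{|\xi|}}$. By Lemma 1(iii), $\psi_\delta(x)=\ell(\delta\pm x)$ has the required properties, and $\delta\ln\psi_\delta(0)\to-A^2/2$.

In the two-sided case, choose $q>1$ with $A/q>2\sqrt\kappa$. Put $b_j=q^j$ and $w_j=\int_{b_j}^{b_{j+1}}db/(2b^{3/2})$ for $j\ge0$, so that $\sum_jw_j=1$. Form the following product of windows of Dolph–Chebyshev type:
$$
E(\zeta):=\prod_{j\ge0}\left[\frac{\cosh\big(\tfrac12Tw_j\sqrt{b_j^2-\zeta^2}\big)}{\cosh\big(\tfrac12Tw_jb_j\big)}\right]^2 .
$$
The $j$-th factor is entire of exponential type $Tw_j$, takes values in $[0,1]$ on $\mathbb R$, and equals $1$ at $0$. By Bernstein's inequality, it differs from $1$ by at most $Tw_j|\zeta|e^{Tw_j|\zeta|}$. So the product converges to an even entire function with $|E(\zeta)|\le e^{T|\operatorname{Im}\zeta|}$.

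For real $t$, the $j$-th factor is at most
$$
e^{-Tw_j(b_j-W_{b_j}(t))}\big(1+e^{-Tw_jW_{b_j}(t)}\big)^2 .
$$
There are $O(\ln(2+|t|))$ indices with $b_j\le2|t|$, and the others satisfy $w_jW_{b_j}(t)\ge cq^{j/2}$. The product of the squared terms is therefore at most $C(2+|t|)^C$. Since $(b-W_b(t))/b$ is nonincreasing in $b$, Lemma 5 gives
$$
q\sum_jw_j\big(b_j-W_{b_j}(t)\big)\ge-1-V(t)\ge c_0\sqrt{|t|}-1 .
$$
Consequently,
$$
0\le E(\xi/a)\le Ce^T(2+|\xi|)^Ce^{-(A/q)\sqrt{|\xi|}} .
$$
Let $\psi_\delta$ have Fourier transform $e^{-T}E(\xi/a)$. Lemma 1(iii) gives $[\psi_\delta]_\kappa\le C$. By the Paley–Wiener theorem, $\psi_\delta$ is supported in $[-\delta,\delta]$. Its integral is $e^{-T}$ and its transform is nonnegative, so
$$
\psi_\delta(0)=\max|\psi_\delta|\ge e^{-T}/(2\delta).
$$
Letting $A\to A^*$ in all four bounds proves the theorem. ∎

The constant $\kappa^*$ in Theorem 1 is thus optimal. If that theorem held near $\beta$ with some $\kappa>\kappa^*(\beta)$, the upper bounds above would contradict the lower bounds.

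## V. Applications

### A. Conditional Shannon Entropy and Probability of Error

**Corollary 1.** Let $0<\delta<1-\alpha$ and $D>0$. There are two pairs, with entropies finite at all orders at least $\alpha$ and infinite below $\alpha$, such that $H_r=\tilde H_r$ for every $r\in[0,\infty]\setminus(1-\delta,1+\delta)$ and $|H_1-\tilde H_1|\ge D$.

*Proof of Corollary 1.* Apply Theorem 3 with $K=[\alpha,\infty]\setminus(1-\delta,1+\delta)$. Mix each pair, with weight $1/2$ and with the choice revealed, with the distribution proportional to $(j\ln^2(j+1))^{-1/\alpha}$, $j\ge1$. Its $\ell_r$-norm is finite exactly when $r\ge\alpha$. Finally, take sufficiently many independent copies, under which all the entropies are additive. ∎

**Corollary 2.** For every $\gamma\in(\alpha,\infty)$, there are two pairs with equal finite entropies at all orders in $[\alpha,\gamma]$ and different minimum probabilities of error.

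*Proof of Corollary 2.* Apply Theorem 3 with $K=[\alpha,\gamma]$, so that $H_\infty\ne\tilde H_\infty$. ∎

### B. Precision Needed on Finite Alphabets

If $X$ takes at most $n$ values, then $L\le\ln n$ in Lemma 4. Hence $N_r$ is analytic on $(0,\infty)$, and any interval of orders determines all the others. This determination is very unstable, however. Fix $\gamma>1$ and $\rho>0$. Let $\Delta_n(\rho)$ be the supremum of $|H_1-\tilde H_1|$ over pairs in which $X$ and $\tilde X$ take at most $n$ values and
$$
|H_r-\tilde H_r|\le\exp(-n^\rho)\qquad\text{for all }r\in[\gamma,\infty].
$$

**Theorem 5.** If $\rho>\frac12\ln\gamma$, then $\Delta_n(\rho)\to0$ as $n\to\infty$. If $\rho<\frac12(1-1/\gamma)$, then $\liminf_n\Delta_n(\rho)>0$.

*Proof of Theorem 5.* Suppose first that $\rho>\frac12\ln\gamma$, and choose $\eta<\pi$ with $\rho>\frac\pi{2\eta}\ln\gamma$. By Lemma 4 with $\theta=1/2$, the function $g=N-\tilde N$ is holomorphic and bounded by $Cn$ in the region
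$$
|r|>\tfrac12,\qquad|\arg r|<\varphi:=\frac\eta{\ln n+C}.
$$
The map $z(r)=\sinh(\pi\ln(2r)/(2\varphi))$ sends this region onto the right half-plane. The harmonic measure of the slit $[\gamma,\infty)$, seen from $r\in[1,\gamma]$, is therefore
$$
\frac2\pi\arcsin\frac{z(r)}{z(\gamma)}\ge c\,\gamma^{-\pi/(2\varphi)}\ge c\,n^{-(\pi/2\eta)\ln\gamma}.
$$
On the slit, $|g(r)|\le|H_r-\tilde H_r|\le\exp(-n^\rho)$. The two-constants theorem gives $|g|\le\exp(-n^c)$ on $[1,\gamma]$ for large $n$. Lemma 4 and Cauchy's estimates give $|g''|\le C\ln^2n$ there. Since $g(1)=0$,
$$
|g'(1)|\le n|g(1+1/n)|+C(\ln^2n)/n\to0 .
$$

For the second assertion we match moments of the multiplicity, as in Richardson extrapolation. Choose $\varepsilon>0$ with $\rho<(1-1/\gamma)/(2+\varepsilon)$. Put $a_j=\lceil j^\varepsilon\rceil$, $b_j=j^2a_j$ and $M=\lfloor(n-1)^{1/\gamma}\rfloor$. Let $J$ be the largest index with $b_J\le M^{\gamma-1}$. Then $Mb_J+1\le n$ and $J\ge cn^{(1-1/\gamma)/(2+\varepsilon)}$ for large $n$. Define
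$$
\ell_j:=\prod_{i\le J,\ i\ne j}\frac{b_i}{b_i-b_j},\qquad g(r):=\sum_{j\le J}\ell_jB_{Mb_j,\ln M}(r)-1 .
$$
Partial fractions give $\sum_j\ell_j\frac{b_j}{b_j+v}=\prod_j\frac{b_j}{b_j+v}$. In particular, $\sum_j\ell_j=1$ and $\sum_j\ell_jb_j=0$, so $g(1)=g(\infty)=0$. For $0<u<1$ and $z\ge0$, we have
$$
(1+z)^u=1+\frac{\sin\pi u}\pi\int_1^\infty\frac z{z+t}\,\frac{(t-1)^u}t\,dt .
$$
Hence, for $r>1$,
$$
g(r)=\frac{\sin\pi u}\pi\int_1^\infty\prod_{j\le J}\frac{b_j}{b_j+tM^{r-1}}\cdot\frac{(t-1)^u}t\,dt .
$$
For $r\ge\gamma$ each factor is at most $1/(1+t)$, so $0\le g(r)\le2^{1-J}$. On the other hand,
$$
g'(1)=\int_1^\infty\prod_{j\le J}\Big(1+\frac t{b_j}\Big)^{-1}\frac{t-1}t\,dt\ge c ,
$$
because $\sum_j1/b_j<\infty$. Since $a_j$ is nondecreasing,
$$
|\ell_j|\le\prod_{i\le J,\ i\ne j}\frac{i^2}{|i^2-j^2|}\prod_{i<j}\frac{a_i}{a_j}=\frac{2\,J!^2}{(J-j)!\,(J+j)!}\prod_{i<j}\frac{a_i}{a_j}\le Ce^{-cj}.
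$$
So the total $\ell_1$-mass $1+\sum_j|\ell_j|(1+b_j)$ of the combination is bounded independently of $n$. Separating positive and negative terms, as in Step 3 of Theorem 2, gives two pairs on $n$ letters with $N_r-\tilde N_r=cg(r)$. Their Shannon entropies differ by at least a constant. For $r\ge\gamma$ we have $N_r,\tilde N_r\ge1/n$, so $|H_r-\tilde H_r|\le Cn2^{-J}\le\exp(-n^\rho)$ for large $n$. ∎

The two thresholds agree to first order as $\gamma\downarrow1$. We have not determined the exact threshold for fixed $\gamma$. Without side information, $\sum_xP(x)^r$ is holomorphic and bounded by $n$ on the whole right half-plane, and the first argument shows that precision $n^{-C}$ suffices. Extrapolation in the order is used in that setting to estimate the Shannon entropy [14]. Side information thus raises the number of digits needed from $O(\ln n)$ to a power of $n$.

## Appendix: Proof of Lemma 3

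If real multiplicities $b$ were allowed in the definition of admissibility, a Mellin transform in $b$ would produce the complex exponentials. Only integers are allowed, so we bound the values between integers by an estimate that feeds back into itself.

*Proof of Lemma 3.* Fix $\varepsilon\in(0,1/2]$ with $U+(2k+1)\varepsilon\le\sigma$. Let $\lambda_1\ge\max\{\lambda_0,1\}$ be chosen later. Until then, constants depend only on $\alpha,\sigma,\varepsilon$. Write $(u)_k=u(u-1)\cdots(u-k+1)$, $z=be^{-\lambda r}$ and $y=be^{-\alpha\lambda}$. Define
$$
D_{b,\lambda}:=b^k\partial_b^kB_{b,\lambda}=(u)_k\,z^k(1+z)^{u-k},\qquad S:=\sup_{j\ge0,\ b>0,\ \lambda\ge\lambda_1}\frac{|\nu_j(D_{b,\lambda})|}{\min\{y^k,y^{\sigma-\varepsilon}\}} .
$$
For $r>\alpha$ we have $u/U\le1$ and $z^k(1+z)^{u-k}\le\min\{y^k,y^U\}$. Hence $S$ is finite. Steps 1–3 bound it independently of $\nu$.

*Step 1: the Mellin transform.* For $U<\operatorname{Re}s<k$, Euler's beta integral gives
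$$
\int_0^\infty D_{b,\lambda}\,b^{-s-1}db=(u)_kM_s(u)e^{-s\lambda r},\qquad M_s(u):=\frac{\Gamma(k-s)\Gamma(s-u)}{\Gamma(k-u)} .\tag{3}
$$
Fix $U_1\in(U,\sigma)$, and let $\operatorname{Re}s\in\{\sigma,\sigma+\varepsilon\}$ and $\tau=\operatorname{Im}s$. The function $M_s$ is holomorphic and has no zeros on the disc $|u|\le U_1$. By Stirling's formula, $|M_s(u)|^{\pm1}\le C(1+|\tau|)^Ce^{\mp\pi|\tau|}$ there. Thus the Taylor coefficients $c_i^\pm$ of $M_s^{\pm1}$ satisfy
$$
\sum_i|c_i^\pm|U^i\le C(1+|\tau|)^Ce^{\mp\pi|\tau|}.\tag{4}
$$
Now $\nu_j(u^if)=U^i\nu_{j+i}(f)$. Therefore multiplying $f$ by $M_s^{\pm1}$ multiplies $\sup_j|\nu_j(f)|$ by at most the right side of (4).

Apply $\nu_j$ to (3) with $s=\sigma+\mathrm i\tau$. By the definition of $S$, the result has modulus at most $CSe^{-\alpha\sigma\lambda}$. Removing the factor $M_s$ by (4) gives
$$
\big|\nu_j\big((u)_ke^{-(\sigma+\mathrm i\tau)\lambda r}\big)\big|\le CS(1+|\tau|)^Ce^{\pi|\tau|-\alpha\sigma\lambda}\qquad(j\ge0,\ \lambda\ge\lambda_1).\tag{5}
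$$

*Step 2: inversion on a line further to the right.* Mellin inversion along $s=\sigma+\varepsilon+\mathrm i\tau$ gives
$$
b\,\partial_bD_{b,\lambda}=\frac1{2\pi}\int s\,b^s(u)_kM_s(u)e^{-s\lambda r}d\tau .
$$
Here $s\lambda=(\sigma+\mathrm i\tau')\lambda'$, with $\lambda'=\lambda(\sigma+\varepsilon)/\sigma\ge\lambda_1$ and $\tau'=\tau\sigma/(\sigma+\varepsilon)$. By (4) and (5),
$$
|b\,\partial_b\nu_j(D_{b,\lambda})|\le CSy^{\sigma+\varepsilon}\int(1+|\tau|)^Ce^{-\pi\varepsilon|\tau|/(\sigma+\varepsilon)}d\tau\le CSy^{\sigma+\varepsilon}.\tag{6}
$$

*Step 3: the bound on $S$.* Fix $j$ and $\lambda\ge\lambda_1$. Put $\Phi(b)=\nu_j(B_{b,\lambda}-1)$ and $\Psi(b)=b^k\Phi^{(k)}(b)=\nu_j(D_{b,\lambda})$. If $y\le1/2$, the binomial series and Lemma 2 give
$$
|\Psi(b)|\le C_0\sum_{i\ge k}i^k\binom{U+i-1}iy^i\le Cy^k .
$$

Suppose that $y\ge1/2$. Let $\eta=\eta_0(2y)^{-2\varepsilon}$, where $0<\eta_0\le1/(2k+1)$. Assume that $\eta_0e^{\alpha\lambda_1}\ge2$, which ensures $\eta b\ge1$. Put $m=\lceil b\rceil$ and $l=\lceil\eta b\rceil$. The integers $m,m+l,\dots,m+kl$ lie in the interval
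$$
\big[b,\,(1+(2k+1)\eta)b\big]\subset[b,2b].
$$
At these integers, admissibility gives $|\Phi|\le Cy^U$. By the mean value theorem, the $k$-th difference of the real function $\Phi$ over these points equals $l^k\Phi^{(k)}(b^*)$ for some $b^*$ in the same interval. Hence $|\Psi(b^*)|\le C\eta^{-k}y^U$. Using (6) to pass from $b^*$ to $b$, we obtain
$$
|\Psi(b)|\le C\eta^{-k}y^U+C\eta Sy^{\sigma+\varepsilon}\le C(\eta_0^{-k}+\eta_0S)\,y^{\sigma-\varepsilon}.
$$

The two ranges of $y$ together give $S\le C\eta_0^{-k}+C\eta_0S$. Choose $\eta_0$ with $C\eta_0\le1/2$, and then choose $\lambda_1$ with $\eta_0e^{\alpha\lambda_1}\ge2$. Since $S$ is finite, it is bounded in terms of $\alpha$ and $\sigma$ alone. With $x_0=\sigma\lambda_1$, inequality (5) now yields
$$
\big|\nu\big((u)_ke^{-(x+\mathrm i\xi)r}\big)\big|\le C(1+|\xi|)^Ce^{-\alpha x+\pi\sigma|\xi|/x}\qquad(x\ge x_0).\tag{7}
$$

*Step 4: replacing $(u)_k$ by $u^k$.* Let $\Pi_\xi$ be the polynomial of degree at most $k-2$ that interpolates $e^{-\mathrm i\xi r}$ at $r=1,\frac12,\dots,\frac1{k-1}$. Its coefficients are bounded uniformly in $\xi$. Note that
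$$
u^k\prod_{j=1}^{k-1}(r-1/j)=\frac{(-1)^{k-1}(u)_k}{(k-1)!}.
$$
The Hermite–Genocchi formula for the interpolation remainder therefore gives
$$
u^ke^{-\mathrm i\xi r}=u^k\Pi_\xi(r)+\frac{(\mathrm i\xi)^{k-1}}{(k-1)!}\,(u)_k\int\exp\Big(-\mathrm i\xi\Big(t_0r+\sum_{j=1}^{k-1}\frac{t_j}j\Big)\Big)dt ,
$$
where the integral is over the simplex $t_j\ge0$, $\sum_{j=0}^{k-1}t_j=1$. Multiply by $e^{-xr}$ and apply $\nu$. The function $u^k\Pi_\xi(r)$ is a polynomial in $u$ without constant term, so Lemma 2 bounds its contribution by $Ce^{-\alpha x}$. The other term is bounded by (7), applied with $t_0\xi$ in place of $\xi$. ∎
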